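# A Short Proof of the Round and Approx Theorem, with Applications to Multidimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Round and Approx theorem of Bansal, Caprara and Sviridenko combines a $\mu$-approximation for a set covering LP with a subset-oblivious $\rho$-approximation, where $\mu<\rho$. The result is an asymptotic guarantee arbitrarily close to $\mu(1+\ln(\rho/\mu))$. We prove this theorem, including its exponential tail bound, from first principles by iterating one inequality about a single random configuration. We also restore a factor $\rho$ omitted in the published tail bound, which can be absorbed in a constant of the definition. When the vectors witnessing subset obliviousness are efficiently computable, the same inequality derandomizes the method.

We then obtain the subset-oblivious algorithms needed in the applications from one rounding lemma for dual feasible functions. Together with known results on 1-dimensional packing and on solving the LP relaxations, this recovers asymptotic guarantees arbitrarily close to $1+\ln d$ for vector packing in constant dimension $d$, and to $1.525\dots$ for 2-dimensional bin packing with or without rotations.

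## 1 Introduction

We give a short analysis of *Round and Approx* (R&A), the Set Covering method of Bansal, Caprara and Sviridenko [1]. The method samples sets from a fractional cover, stops early, and hands the uncovered items to a second algorithm. If the cost of that algorithm is controlled by a bounded number of linear weight functions, it suffices to show that sampling shrinks all these weights at the expected rate. This is the content of the main theorem of [1], Theorem 2 there.

Two problems motivated the method. In $d$-Dim Vector Packing, nonnegative vectors must be split into as few groups as possible, each summing to at most 1 in every coordinate. In 2-Dim Bin Packing, rectangles must be placed, axis-parallel and without overlap, in as few unit squares as possible. Rotation by 90 degrees may or may not be permitted.

### Literature review

The proof in [1] bounds the expected uncovered weight, verifies a bounded difference condition, and invokes McDiarmid's inequality [15]. A deterministic version is then obtained by a separate and much longer argument, using a logarithmic potential and Hölder's inequality.

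Bansal and Khan [3] extended R&A to rounding-based algorithms, reaching $1.405\dots$ for 2-Dim Bin Packing. Further extensions and applications appear in [12, 10]. Kulik, Mnich and Shachnai [13] improved the guarantee for Vector Packing by repeatedly re-solving the LP, and their analysis also relies on McDiarmid's inequality. These papers aim at better ratios or wider scope. We know of no earlier simplification of the proof of the general theorem.

### Contribution and outline

Section 3 proves the main theorem without using any cited result. In expectation, one draw multiplies any uncovered weight by at most $1-1/z^*$, where $z^*$ is the value of the fractional cover. We put this statement in the exponent and iterate it.

The original proof is brief once McDiarmid's inequality is granted. Ours is about as long as the reduction to that inequality alone. It needs no Doob martingale, no comparison of two runs of the algorithm, and no separate computation of the final expectation. It also reduces the derandomization (Section 8) to the remark that a minimum is at most an average.

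The tools are classical. Lemma 1 is an instance of Hoeffding's lemma [9], whose usual proof we include, and iterating a one-step exponential estimate is standard in drift analysis [8]. The discount factor in our potential appears in Young's derivation of the greedy Set Covering algorithm [19]. The closest precedent is Section 8 of [1], where a related one-draw estimate and a sum of exponentials are used for derandomization only. Our observation is that a discounted sum of exponentials proves both the randomized and the deterministic theorem.

Sections 4–7 shorten the applications. They replace the enumeration of dual vertices and the sliced packings of [1] by one lemma, which rounds dual feasible functions at the quantiles used in linear grouping [6]. The shelf algorithm and its analysis through monotone dual feasible functions are due to Caprara [4]; see also Sharma [18]. The LP that chooses rotations is from [1]. As in [1], the algorithms that solve the LP relaxations are quoted.

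## 2 Preliminaries

An instance consists of a nonempty finite set $I$ of *items* and a family $\mathcal C\subseteq 2^I$ of *configurations* that covers $I$. In a packing problem, the configurations are the sets that fit in one bin. The size of a smallest cover is $\mathrm{opt}(I)$, and the LP relaxation is

$$\min\Big\{\sum_{C\in\mathcal C}x_C:\ \sum_{C\ni i}x_C\ge1\ (i\in I),\ x\ge0\Big\}.\tag{1}$$

For $w\in\mathbb R_+^I$ and $U\subseteq I$, we write $w(U):=\sum_{i\in U}w_i$.

An algorithm has *asymptotic guarantee* $\rho$ if its cost is at most $\rho\,\mathrm{opt}(I)+O(1)$. For a randomized algorithm, this must hold with probability tending to 1 as $\mathrm{opt}(I)\to\infty$. An *APTAS* achieves asymptotic guarantee $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. Hidden constants may depend on fixed parameters, but never on the instance.

## 3 The General Method

Given $\alpha>0$, method R&A proceeds as follows.

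1. Find a feasible solution $x^*$ of (1), and let $z^*\ge1$ be its value.
2. Make $T:=\lceil\alpha z^*\rceil$ independent *draws*, each returning configuration $C$ with probability $x^*_C/z^*$.
3. Cover the set $S$ of items missed by all draws with a second algorithm, which uses $\mathrm{appr}(S)$ configurations.
4. Output the configurations found in Steps 2 and 3.

**Definition 1** *An algorithm that, given $I$ and $S\subseteq I$, covers $S$ is $(\rho,\varepsilon)$-subset oblivious if there are constants $k$, $\psi>0$ and $\delta$ such that every instance $I$ has vectors $w^1,\dots,w^k\in\mathbb R^I_+$ with:*

- *(i) $w^j(C)\le\psi$ for all $j$ and all $C\in\mathcal C$;*
- *(ii) $w^j(I)\le\mathrm{opt}(I)$ for all $j$;*
- *(iii) $\mathrm{appr}(S)\le\rho\max_j w^j(S)+\varepsilon\,\mathrm{opt}(I)+\delta$ for all $S\subseteq I$.*

A subset-oblivious $\rho$-approximation in the sense of [1] has this property for every $\varepsilon>0$. Nonnegativity of the vectors is implicit in [1], which explains (i) as dual feasibility and uses the signs in its proof.

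The main theorem reads as follows.

**Theorem 1** *Let $1\le\mu<\rho$ and $\alpha:=\ln(\rho/\mu)$. Assume that Step 1 gives $z^*\le\mu\,\mathrm{opt}(I)+\delta_0$ for a constant $\delta_0\ge 0$, and that Step 3 is $(\rho,\varepsilon)$-subset oblivious with constants $k,\psi,\delta$. Put $\psi':=\rho\psi$ and $\delta':=\delta+\alpha\delta_0$. Then, for every $\gamma>0$, the cost of R&A is at most*

$$\big(\mu(\ln(\rho/\mu)+1)+\varepsilon\big)\,\mathrm{opt}(I)+\delta'+\gamma z^*+1\tag{2}$$

*with probability at least*

$$1-k\exp\Big(-\frac{2(\gamma z^*)^2}{\psi'^{\,2}\lceil\alpha z^*\rceil}\Big).\tag{3}$$

The constants $k,\psi',\delta'$ also satisfy Definition 1, and $\alpha\le\ln\rho$. With these constants, Theorem 1 therefore gives Theorem 2 of [1] exactly as printed. Section 9 shows that $\psi'$ cannot in general be replaced by $\psi$.

Taking $\gamma:=\varepsilon\,\mathrm{opt}(I)/z^*$ bounds the failure probability by $ke^{-\Omega(\mathrm{opt}(I))}$, and yields:

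**Corollary 1** *Under the same assumptions, with $\varepsilon>0$, R&A has asymptotic guarantee $\mu(\ln(\rho/\mu)+1)+2\varepsilon$. If Step 1 uses an APTAS, this can be brought arbitrarily close to $\ln\rho+1+2\varepsilon$.*

The proof rests on one estimate for a single draw. Let $q:=1-1/z^*\in[0,1)$.

**Lemma 1** *Let $w\in\mathbb R^I_+$ give weight at most $\psi$ to every configuration, and let $C$ be the result of one draw. For all $U\subseteq I$ and $\theta\ge0$,*

$$\mathrm E\,e^{\theta\,w(U\setminus C)}\le e^{\theta q\,w(U)+\theta^2\psi^2/8}.$$

**Proof** Let $Y:=w(U\setminus C)$ and $g(\theta):=\ln\mathrm E\,e^{\theta Y}$, so that $g(0)=0$. Each item lies in $C$ with probability at least $1/z^*$, hence $g'(0)=\mathrm EY\le q\,w(U)$. Moreover, $g''(\theta)$ is the variance of $Y$ when the probabilities are reweighted in proportion to $e^{\theta Y}$. Since $Y$ is always within $\psi/2$ of $w(U)-\psi/2$, this variance is at most $\psi^2/4$. Taylor's formula gives the claim. $\square$

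**Proof of Theorem 1** Let $D:=\max_jw^j(S)-e^{-\alpha}\mathrm{opt}(I)$. By (iii), $T\le\alpha z^*+1$ and $\rho e^{-\alpha}=\mu$, the cost is at most

$$T+\mathrm{appr}(S)\le\big(\mu(\alpha+1)+\varepsilon\big)\,\mathrm{opt}(I)+\delta'+1+\rho D.\tag{4}$$

To bound $D$, fix $\lambda>0$ and define, with $q^0:=1$,

$$\Phi_t(U):=\sum_{j=1}^k\exp\big(\lambda q^{T-t}w^j(U)\big)\qquad(t=0,\dots,T).$$

Apply Lemma 1 to each term, with $\theta=\lambda q^{T-t}\le\lambda$. For $t\ge1$ and every $U\subseteq I$, this gives

$$\mathrm E\,\Phi_t(U\setminus C)\le e^{\lambda^2\psi^2/8}\,\Phi_{t-1}(U).\tag{5}$$

Using (5) at each draw, with $U$ the set still uncovered, we get $\mathrm E\,\Phi_T(S)\le e^{T\lambda^2\psi^2/8}\Phi_0(I)$. Now $\Phi_T(S)\ge\exp(\lambda\max_jw^j(S))$, while (ii) and $q^T\le e^{-\alpha}$ give $\Phi_0(I)\le k\exp(\lambda e^{-\alpha}\mathrm{opt}(I))$. Hence

$$\mathrm E\,e^{\lambda D}\le k\,e^{T\lambda^2\psi^2/8}.\tag{6}$$

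Take $s:=\gamma z^*/\rho$ and $\lambda:=4s/(T\psi^2)$. By Markov's inequality,

$$\Pr[D>s]\le k\,e^{T\lambda^2\psi^2/8-\lambda s}=k\,e^{-2s^2/(T\psi^2)}.$$

Together with (4), this proves (2) and (3). $\square$

Property (ii) was used only to bound $\Phi_0(I)$. If it is weakened to $w^j(I)\le\mathrm{opt}(I)+c$, we replace $\mathrm{opt}(I)$ by $\mathrm{opt}(I)+c$ in the definition of $D$, and the cost bound grows by $\mu c$. Section 7 uses this remark.

## 4 Subset Obliviousness for 1-Dim Bin Packing

Call a nondecreasing function $u:(0,1]\to[0,1]$ *dual feasible* (a DFF) if $\sum u(x_i)\le1$ whenever $\sum x_i\le1$. The identity is an example. Every DFF satisfies $u(x)\le1/\lfloor1/x\rfloor\le2x$.

We use the following classical result [6, 11]. For fixed $\varepsilon>0$, a list $J$ of sizes can be packed in polynomial time into $(1+\varepsilon)\,\mathrm{lp}(J)+O(1)$ bins. Here $\mathrm{lp}(J)$ is the minimum value of a fractional cover of $J$ by *patterns*, which are multisets of sizes occurring in $J$ with sum at most 1.

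Suppose each item $i\in I$ has a size $s_i\in(0,1]$ and a *mass* $m_i>0$. Write $u[S]:=\sum_{i\in S}m_iu(s_i)$ and $u(J):=\sum_{s\in J}u(s)$. We say that $J$ is *$r$-dominated* by $S$ if $u(J)\le u[S]+r$ for every nondecreasing $u:(0,1]\to[0,1]$.

**Lemma 2** *Fix $\varepsilon\in(0,1]$ and $r\ge0$. Given $I$, one can compute in polynomial time a family $V$ of $O(1)$ DFFs with the following property. Every list $J$ that is $r$-dominated by some $S\subseteq I$ can be packed in polynomial time into at most*

$$(1+\varepsilon)\max_{v\in V}v[S]+\varepsilon\sum_{i\in I}m_is_i+O(1)$$

*bins.*

**Proof** Let $\sigma:=\varepsilon/(1+\varepsilon)$ and $K:=\lceil4/(\varepsilon\sigma)\rceil$. Call a size *large* if it is at least $\sigma$, and let $M$ be the total mass of the large items of $I$.

List these items by nondecreasing size. Define the *thresholds* $\tau_0:=\sigma$ and, for $\ell=1,\dots,K$, the size $\tau_\ell$ of the first item at which the cumulative mass reaches $\ell M/K$. (If $M=0$, let all thresholds be $\sigma$.) The items with $\tau_{\ell-1}<s_i<\tau_\ell$ have total mass at most $M/K$, and no large item exceeds $\tau_K$. For $x\ge\sigma$, let $x^-$ be the greatest threshold not exceeding $x$.

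Let $V$ consist of the identity and all DFFs $v$ that vanish below $\sigma$, satisfy $v(x)=v(x^-)$ elsewhere, and have values that are multiples of $1/K$. There are at most $(K+1)^{K+1}$ candidates. The dual feasibility of each can be tested on multisets of at most $1/\sigma$ thresholds.

Given a DFF $u$ vanishing below $\sigma$, put $v(x):=\lfloor Ku(x^-)\rfloor/K$ for $x\ge\sigma$, and $v(x):=0$ otherwise. Then $v$ is nondecreasing and $v\le u$, so $v\in V$. For every $S\subseteq I$,

$$u[S]-v[S]\le u[I]-v[I]\le\frac MK\sum_{\ell=1}^K\big(u(\tau_\ell)-u(\tau_{\ell-1})\big)+\frac MK\le\frac{2M}K\le\frac\varepsilon2\sum_{i\in I}m_is_i.\tag{7}$$

Now pack the sublist $J'$ of large sizes of $J$ by the classical algorithm, and add the other sizes by First Fit.

If First Fit opens a bin, then all bins but the last are filled to at least $1-\sigma$. At most $(1+\varepsilon)\sum_{s\in J}s+1$ bins are then used, and domination applied to the identity gives the claim.

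Otherwise, at most $(1+\varepsilon)\,\mathrm{lp}(J')+O(1)$ bins are used. Let $(y_s)$ be an optimal dual solution of this LP, indexed by the sizes in $J'$. Put $u(x):=\max\{y_s:s\le x\}$, with $\max\emptyset:=0$. This is a DFF: in a list with sum at most 1, replacing each $x$ with $u(x)>0$ by its maximizing $s$, and dropping the rest, leaves a pattern. Also $u$ vanishes below $\sigma$, and $\mathrm{lp}(J')\le u(J)\le u[S]+r$. The claim follows from (7). $\square$

## 5 Approximation for $d$-Dim Vector Packing

**Lemma 3** *For constant $d$ and fixed $\varepsilon\in(0,1]$, $d$-Dim Vector Packing has a polynomial-time $(d(1+\varepsilon),d\varepsilon)$-subset-oblivious algorithm.*

**Proof** Zero vectors may be ignored. Partition $I$ into $I_1,\dots,I_d$ according to which coordinate of an item is largest, breaking ties arbitrarily. Let $s_i$ be that largest entry and $m_i:=1$. A subset of $I_\ell$ fits in a bin exactly when its sizes sum to at most 1.

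Apply Lemma 2 to each $I_\ell$, with $r=0$ and $J$ the list of sizes of $S\cap I_\ell$. For each $\ell$ and each $v$ in the resulting family, take the vector equal to $v(s_i)$ on $I_\ell$ and to 0 elsewhere. Dual feasibility gives (i) with $\psi=1$, and summing over the bins of an optimal packing gives (ii). Adding the $d$ bounds of Lemma 2 gives (iii), since $\sum_{i\in I_\ell}s_i\le\mathrm{opt}(I)$. $\square$

For constant $d$, LP (1) has an approximation scheme, obtained by combining the one for $d$-Dim Knapsack [7] with [16]. Corollary 1 then gives:

**Theorem 2** *For constant $d$ and fixed $\eta>0$, $d$-Dim Vector Packing has a randomized polynomial-time algorithm with asymptotic guarantee $1+\ln d+\eta$.*

## 6 Approximation for 2-Dim Bin Packing without Rotations

Let item $i$ have width $b_i$ and height $h_i$. For an integer $p\ge2$, split $(0,1]$ into the $p$ *width classes* $(1/(\ell+1),1/\ell]$, for $\ell=1,\dots,p-1$, and $(0,1/p]$. The *harmonic function* $f$ equals $1/\ell$ on the $\ell$-th class and $px/(p-1)$ on the last. Note that $f(x)\le2x$. Lee and Lee [14] showed that $f/\Pi_p$ is a DFF, for constants $\Pi_p$ that tend to $\Pi_\infty=1.691\dots$ as $p\to\infty$.

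We also need an inequality of Fekete and Schepers, whose proof we include.

**Lemma 4 ([5])** *If $C$ fits in a bin and $u,v$ are DFFs, then $\sum_{i\in C}u(b_i)v(h_i)\le1$.*

**Proof** Fix a packing of $C$, with lower left corners $(x_i,y_i)$. Let $\varphi(x)$ be the maximum of $\sum u(b_i)$ over sets of items whose horizontal projections lie in $[0,x]$ and have disjoint interiors. Then $\varphi:[0,1]\to[0,1]$ is nondecreasing, and $\varphi(x_i+b_i)\ge\varphi(x_i)+u(b_i)$. Define $\chi$ in the same way from $v$ and the vertical projections.

Any two items are separated by a horizontal or vertical line. By monotonicity, the rectangles $[\varphi(x_i),\varphi(x_i+b_i)]\times[\chi(y_i),\chi(y_i+h_i)]$ therefore have disjoint interiors. They lie in the unit square, and the $i$-th has area at least $u(b_i)v(h_i)$. $\square$

**Lemma 5** *For fixed $p\ge2$ and $\varepsilon\in(0,1]$, 2-Dim Bin Packing without rotations has a polynomial-time $((1+\varepsilon)\Pi_p,2\varepsilon)$-subset-oblivious algorithm.*

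**Proof** Put $s_i:=h_i$ and $m_i:=f(b_i)$. Within each width class, sort the items of $S$ by nonincreasing height and place them on shelves of width 1 by Next Fit. The height of a shelf is that of its first item. Let $J$ be the list of shelf heights.

Every shelf other than the last of its class has mass at least 1. Indeed, it holds either $\ell$ items of mass $1/\ell$, or items of the last class with total width above $1-1/p$. Each of its items is at least as tall as the next shelf of the class. If that next shelf has height $H$ and $u$ is nondecreasing, then $u(H)$ is thus at most the sum of $m_iu(h_i)$ over the present shelf. The first shelves of the classes contribute at most $p$ to $u(J)$. So $J$ is $p$-dominated by $S$.

Pack the shelves by Lemma 2, and for $v\in V$ define

$$w^v_i:=f(b_i)\,v(h_i)/\Pi_p.\tag{8}$$

Lemma 4 gives (i) with $\psi=1$, and hence (ii). Lemma 2 gives (iii), because $v[S]=\Pi_p\,w^v(S)$ and $\sum_{i\in I}f(b_i)h_i\le2\sum_{i\in I}b_ih_i\le2\,\mathrm{opt}(I)$. $\square$

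For 2-Dim Bin Packing, with or without rotations, LP (1) has an APTAS [2]. This is a substantial separate result, which [1] also imports and which we do not simplify. Taking $p$ large and $\varepsilon$ small in Corollary 1, we obtain:

**Theorem 3** *For fixed $\eta>0$, 2-Dim Bin Packing without rotations has a randomized polynomial-time algorithm with asymptotic guarantee $1+\ln\Pi_\infty+\eta=1.525\ldots+\eta$.*

## 7 Approximation for 2-Dim Bin Packing with Rotations

We use the orientation LP of [1], but solve it once for all of $I$. This makes the vectors explicit, as Section 8 requires.

**Lemma 6** *For fixed $p\ge2$ and $\varepsilon\in(0,1]$, 2-Dim Bin Packing with rotations has a polynomial-time algorithm that is $((1+\varepsilon)\Pi_p,4\varepsilon)$-subset oblivious, with (ii) weakened to $w^j(I)\le\mathrm{opt}(I)+k$.*

**Proof** Let $\bar I$ contain both orientations $i'$ and $i''$ of each item $i$. Construct $V$ and the vectors (8) for $\bar I$, and let $k:=|V|$. Consider

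$$\min\Big\{\zeta:\ \sum_{i\in I}\big(y_iw^v_{i'}+(1-y_i)w^v_{i''}\big)\le\zeta\ \ (v\in V),\ \ y\in[0,1]^I\Big\}.$$

By Lemma 4, the orientations used in an optimal packing give a solution of value at most $\mathrm{opt}(I)$. An optimal vertex has at most $k$ fractional $y_i$, and all weights lie in $[0,1]$. Rounding the vertex arbitrarily thus orients every item so that $w^v(I)\le\mathrm{opt}(I)+k$ for all $v$.

Keep these orientations, so that $I$ becomes a subset of $\bar I$, and pack $S$ as in Lemma 5. Property (iii) holds as before, since $\sum_{i\in\bar I}f(b_i)h_i\le4\,\mathrm{opt}(I)$. Finally, $f/\Pi_p$ and $v$ are DFFs, so $w^v_i\le4b_ih_i$. A configuration has area at most 1, which gives (i) with $\psi=4$. $\square$

By the remark ending Section 3, the weakening of (ii) costs only an additive constant. With the APTAS of [2] in Step 1, we get:

**Theorem 4** *For fixed $\eta>0$, 2-Dim Bin Packing with rotations has a randomized polynomial-time algorithm with asymptotic guarantee $1+\ln\Pi_\infty+\eta$.*

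## 8 Derandomization

Inequality (5) says that $\Phi_t$, suitably scaled, is a pessimistic estimator in the sense of Raghavan [17]. Fix $\lambda>0$ and replace Step 2 by:

2′. Start with $U:=I$. For $t=1,\dots,T$, select a configuration $C$ in the support of $x^*$ that minimizes $\Phi_t(U\setminus C)$, and set $U:=U\setminus C$.

**Theorem 5** *Under the assumptions of Theorem 1, suppose that Steps 1 and 3 and the computation of $w^1,\dots,w^k$ take deterministic polynomial time. Then, for fixed $\eta>0$ and $\lambda:=8\eta/(\rho\psi^2\alpha\mu)$, R&A with Step 2′ is a deterministic polynomial-time algorithm with asymptotic guarantee $\mu(\ln(\rho/\mu)+1)+\varepsilon+\eta$.*

**Proof** A minimum is at most an average, so (5) and (6) now hold without the expectations. Therefore

$$\rho D\le\frac{\rho\ln k}{\lambda}+\frac{\rho\lambda\psi^2}{8}\,T\le\eta\,\mathrm{opt}(I)+O(1),$$

and (4) gives the guarantee. It suffices to evaluate $\ln\Phi_t$ to within $1/T$, as this adds at most $2/\lambda$ to the bound on $D$. $\square$

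The vectors in Lemmas 3, 5 and 6 are computable in polynomial time. Hence Theorems 2–4 also hold with deterministic algorithms.

## 9 Final Remarks

The last display in the proof of Theorem 2 of [1] multiplies the expected weight by $\rho$, but not its deviation. This does not affect any approximation guarantee. It does make the rescaling of $\psi$ in Theorem 1 necessary, as the following example shows.

Let $I$ be the disjoint union of sets $A$ and $B$, each of large even size $n$. The configurations are the sets $\{a\}\cup B'$ with $a\in A$ and $B'\subseteq B$. Giving each of them value $2^{-n}$ solves (1) optimally, with $z^*=\mathrm{opt}(I)=n$. In Step 3, use eight distinct configurations containing $a$ for each $a\in S\cap A$, and one more to cover $B$. The indicator vector of $A$ satisfies Definition 1 with $\rho=8$, $k=\psi=\delta=1$ and any $\varepsilon$.

Take $\mu=1$, $\varepsilon=1/2$ and $\gamma=2$, so that $T=\lceil n\ln8\rceil$. With probability $(1-o(1))2^{-T}\ge e^{-1.5n}$, the draws are all distinct and miss a prescribed half of $A$. The cost is then at least $T+4n$, which exceeds (2). Formula (3) with $\psi$ in place of $\psi'$ would bound the probability of this event by $e^{-3.8n}$.

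## References

[1] N. Bansal, A. Caprara and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM Journal on Computing*, 39:1256–1278, 2010.

[2] N. Bansal, A. Caprara and M. Sviridenko. A structural lemma in 2-dimensional packing, and its applications on approximability. IBM Technical Report RC24468, 2008. Later version with K. Jansen and L. Prädel in *Proceedings of ISAAC 2009*.

[3] N. Bansal and A. Khan. Improved approximation algorithm for two-dimensional bin packing. *Proceedings of SODA 2014*, 13–25.

[4] A. Caprara. Packing $d$-dimensional bins in $d$ stages. *Mathematics of Operations Research*, 33:203–215, 2008.

[5] S.P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research*, 60:311–329, 2004.

[6] W. Fernandez de la Vega and G.S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

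[7] A.M. Frieze and M.R.B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15:100–109, 1984.

[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] D. Kar, A. Khan, M. Rau, A.-B. Strömberg and A. Vesterlund. A tight 2-approximation for demand bin packing. arXiv:2612.13077, 2026.

[11] N. Karmarkar and R.M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of FOCS 1982*, 312–320.

[12] A. Khan, E. Sharma and K.V.N. Sreenivas. Geometry meets vectors: approximation algorithms for multidimensional packing. arXiv:2106.13951, 2021.

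[13] A. Kulik, M. Mnich and H. Shachnai. Improved approximations for vector bin packing via iterative randomized rounding. arXiv:2205.12828, 2022.

[14] C.C. Lee and D.T. Lee. A simple on-line bin packing algorithm. *Journal of the ACM*, 32:562–572, 1985.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics 1989*, 148–188, Cambridge University Press, 1989.

[16] S.A. Plotkin, D.B. Shmoys and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20:257–301, 1995.

[17] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.

[18] E. Sharma. Harmonic algorithms for packing $d$-dimensional cuboids into bins. arXiv:2011.10963, 2020.

[19] N.E. Young. Randomized rounding without solving the linear program. *Proceedings of SODA 1995*, 170–178.
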